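# The Social Medium Pricing Game: Welfare Guarantees under Arbitrary Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study price competition among social media for finitely many content creators (seeds). The media post nonnegative prices. Each seed then publishes in one medium or abstains, and the value of a medium is an arbitrary nonincreasing function of its load. The seeds are assumed to reach an equilibrium that maximizes the potential of their game. When they are symmetric, every pure equilibrium does. We first let the seeds differ only in the media they can access. For any ownership of the media, the optimal welfare is then at most 3.7 times the expected welfare of every coarse correlated equilibrium of the pricing game. With one medium per owner, the factor is at most 3.02 for correlated and mixed equilibria. Neither factor can be lowered below 2, which is the exact value for pure equilibria with symmetric seeds and one medium per owner. When the seeds have their own additive values for the media, the price of anarchy with $K$ seeds is $(1+o(1))\ln K$.

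## I. Introduction

Lebeau, Touati, Altman and Abuzainab [1] model the choice of a social medium as a congestion game. A seed that publishes in medium $j$ receives $N_j/\ell_j-\gamma_j$, where $N_j$ is the number of subscribers, $\ell_j$ the load and $\gamma_j$ a fee. They prove that the potential is M-concave and that every pure equilibrium maximizes it. They leave two directions open: media that choose their fees strategically, and seeds that differ from one another.

This paper asks how much welfare is lost when both features are present. A high fee excludes valuable content, while a low fee lets congestion destroy the value of a medium. The difficulty is that the pricing game may have no pure equilibrium. For instance, take three seeds and two media, each worth $1$ to at most two seeds and $-1$ to three. Each medium can secure a revenue close to $1$. If the prices differ, the cheaper medium raises its price, and if they are equal, one medium undercuts. A general guarantee must therefore cover random prices.

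*Related work.* The closest work is that of Acemoglu and Ozdaglar [2], for a continuum of identical users and convex latencies. They show that pure price equilibria keep a fraction $2\sqrt2-2$ of the optimal welfare, and $5/6$ if latencies vanish at zero load. Pure equilibria with elastic demand are treated in [3], [4]. Pure equilibria can fail to exist in the continuum too [2], [5].

Sellers that each reach only some of the buyers are studied, without congestion, in [6], [7]. Sellers facing a single buyer with a combinatorial valuation are studied in [8], [9], and [9] gives a logarithmic bound for pure equilibria. Our seeds act like such a buyer, whose valuation is the potential. Bounds on that valuation do not bound our welfare, because the potential also counts the value that congestion destroys.

Our proofs follow the smoothness approach [10]. The deviation with density proportional to $1/q$ is adapted from the analysis of first-price auctions by Syrgkanis and Tardos [11]. Comparing payoffs with marginal contributions to a submodular function is an idea of Vetta [12]. The submodularity in Lemma 2 is a known consequence of M-concavity [13], [14], and we prove it for completeness.

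*Contributions.* Throughout, the seeds select a maximizer of their potential. Our main result (Theorem 5) is a constant bound on the price of anarchy when the seeds differ only in the media they can access. It needs no convexity and no assumption on the number, size or ownership of the media. It covers mixed equilibria and no-regret pricing. The key step is to read, from the game with zero fees, the range of prices in which each medium has to be tested.

We then show that 2 is the exact constant for pure equilibria with symmetric seeds and separate owners (Theorem 7). Without the assumption on the seeds' equilibrium, the loss can be linear in $K$ (Proposition 8). Finally, with seed-specific additive values, we determine the price of anarchy to first order (Theorem 9). It is that of a monopolist without congestion.

## II. Model and Notations

Let $\mathbb K=\{1,\dots,K\}$ be the set of seeds and $\mathbb J=\{1,\dots,J\}$ the set of media. Medium $j$ has a nonincreasing value function $v_j:\{1,\dots,K\}\to\mathbb R$ and a price $\gamma_j\ge0$. Seed $k$ chooses $s_k\in\mathbb J\cup\{0\}$, and $\ell_j$ is the number of seeds that choose $j$. Abstention ($s_k=0$) gives utility $0$. The choice $s_k=j$ gives
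$$u_k(s)=w_{kj}+v_j(\ell_j)-\gamma_j,\qquad w_{kj}\in\mathbb R\cup\{-\infty\}.$$
The value $w_{kj}=-\infty$ means that $k$ has no access to $j$, and we only consider profiles that respect access. We distinguish three nested classes:

- *symmetric settings*, where all $w_{kj}=0$;
- *access settings*, where all $w_{kj}\in\{0,-\infty\}$;
- *additive settings*, where the $w_{kj}$ are arbitrary.

The utilities of [1] form the symmetric setting with $v_j(\ell)=N_j/\ell$.

As in [15], the game of the seeds has the exact potential
$$\operatorname{Pot}_\gamma(s)=\sum_{k:\,s_k\ne0}w_{ks_k}+\sum_j\sum_{t=1}^{\ell_j}\bigl(v_j(t)-\gamma_j\bigr).$$
Let $\Psi(\gamma)=\max_s\operatorname{Pot}_\gamma(s)$.

A *selection rule* assigns to each $\gamma$, measurably, a lottery over the maximizers of $\operatorname{Pot}_\gamma$. These are the Nash equilibria selected by logit learning with vanishing noise [16]. In a symmetric setting they are all the pure Nash equilibria, as in [1, Thm. 3]. Indeed, an equilibrium then collects the largest positive terms $v_j(t)-\gamma_j$, up to $K$ of them, and no negative term.

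We fix an arbitrary selection rule. We write $\ell_j(\gamma)$ for the expected load of $j$ and $C(\gamma)\ge0$ for the expected total utility of the seeds.

The media are partitioned among *owners*, and we identify an owner $o$ with its set of media. Owners are *separate* if each has one medium. Owner $o$ chooses $\gamma_o=(\gamma_j)_{j\in o}$ and earns $R_o(\gamma)=\sum_{j\in o}\gamma_j\ell_j(\gamma)$. The welfare and its optimum are
$$W(\gamma)=C(\gamma)+\sum_oR_o(\gamma),\qquad \mathrm{OPT}=\max_s\sum_{k:\,s_k\neq0}\bigl(w_{ks_k}+v_{s_k}(\ell_{s_k})\bigr).$$

For a random price vector $\gamma$, let
$$\Pi=\sum_o\mathbb E\,R_o(\gamma),\qquad \Pi^*=\sum_o\ \sup_{q_o\ge0}\ \mathbb E\,R_o(q_o,\gamma_{-o}).$$
The vector $\gamma$ is a *coarse correlated equilibrium* if no owner gains by switching to fixed prices. In that case $\Pi^*\le\Pi$. It is a *correlated equilibrium* if no owner gains by replacing $\gamma_o$ with a measurable function of $\gamma_o$. Pure and mixed Nash equilibria are correlated equilibria, and correlated equilibria are coarse correlated.

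The *price of anarchy* is the supremum of $\mathrm{OPT}/\mathbb E\,W$ over the settings, selection rules and equilibria under consideration.

We also use the following notations:

- $z^+=\max(z,0)$;
- $\vee$ and $\wedge$ are the coordinatewise maximum and minimum;
- $H_K=\sum_{t=1}^K1/t$;
- a product $y\,v_j(y)$ is $0$ when $y=0$.

## III. Dual Analysis of the Potential

The results of this section hold in every additive setting.

### A. Duality

For $\mu\in\mathbb R^J$ and $z\in\mathbb R$, define
$$D(\mu)=\sum_k\Bigl(\max_j\,(w_{kj}+\mu_j)\Bigr)^+,\qquad A_j(z)=\sum_{t=1}^K\bigl(v_j(t)-z\bigr)^+,$$
$$F(\mu,\gamma)=D(\mu)+\sum_jA_j(\mu_j+\gamma_j).$$

**Lemma 1.** *We have $\Psi(\gamma)=\min_\mu F(\mu,\gamma)$. If $\mu$ is a minimizer, then $D(\mu)\le C(\gamma)$, and $v_j(t)>\mu_j+\gamma_j$ implies $\ell_j(\gamma)\ge t$.*

*Proof.* For all $s$ and $\mu$, a term by term comparison gives
$$\operatorname{Pot}_\gamma(s)=\sum_{k:\,s_k\ne0}(w_{ks_k}+\mu_{s_k})+\sum_j\sum_{t\le\ell_j}\bigl(v_j(t)-\mu_j-\gamma_j\bigr)\le F(\mu,\gamma).\tag{1}$$

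Consider the linear program that maximizes $\sum w_{kj}z_{kj}+\sum(v_j(t)-\gamma_j)\xi_{jt}$ subject to
$$z_{kj}\ge0,\qquad\sum_jz_{kj}\le1,\qquad0\le\xi_{jt}\le1,\qquad\sum_kz_{kj}=\sum_t\xi_{jt},$$
with a variable $z_{kj}$ for each finite $w_{kj}$. It is a network flow problem, so it has an integral optimum. Since each $v_j$ is nonincreasing, its value is $\Psi(\gamma)$. Dualizing the equality constraints gives the function $F(\cdot,\gamma)$, hence the first claim.

For a maximizer $s$ and a minimizer $\mu$, every comparison in (1) is therefore an equality. All the positive terms of $A_j(\mu_j+\gamma_j)$ thus have $t\le\ell_j$, which is the last claim. Moreover $D(\mu)=\sum_{k:\,s_k\ne0}(w_{ks_k}+\mu_{s_k})$, and $\mu_j\le v_j(\ell_j)-\gamma_j$ whenever $\ell_j>0$. Hence $D(\mu)\le\sum_ku_k(s)$. ∎

### B. Submodularity

**Lemma 2.**

1. *For all $\gamma,\gamma'$, we have $\Psi(\gamma\wedge\gamma')+\Psi(\gamma\vee\gamma')\le\Psi(\gamma)+\Psi(\gamma')$.*
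2. *Let $\sigma$ minimize $F(\cdot,0)$. For every $\gamma\ge0$, $v_j(t)>\sigma_j+\gamma_j$ implies $\ell_j(\gamma)\ge t$.*

*Proof.* We first show that
$$F(\mu\vee\mu',\gamma\wedge\gamma')+F(\mu\wedge\mu',\gamma\vee\gamma')\le F(\mu,\gamma)+F(\mu',\gamma').\tag{2}$$
Let $g$ be the term of $D$ for one seed. Then $g(\mu\vee\mu')=\max(g(\mu),g(\mu'))$ and $g(\mu\wedge\mu')\le\min(g(\mu),g(\mu'))$. The two arguments of $A_j$ on the left of (2) lie between those on the right and have the same sum. As $A_j$ is convex, (2) follows.

Taking for $\mu$ and $\mu'$ minimizers at $\gamma$ and $\gamma'$ proves the first claim.

For the second, let $\mu$ minimize $F(\cdot,\gamma)$ and take $(\mu',\gamma')=(\sigma,0)$. Since $F(\mu\vee\sigma,0)\ge F(\sigma,0)$, the vector $\mu\wedge\sigma$ also minimizes $F(\cdot,\gamma)$. We apply Lemma 1 to this minimizer. ∎

### C. Marginal contributions

Let $\Psi_{-o}(\gamma)$ be the maximum of $\operatorname{Pot}_\gamma$ over the profiles that leave the media of $o$ empty. For $a\in\mathbb R_+^J$, define
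$$M_o(a;\gamma)=\Psi(a_o,\gamma_{-o})-\Psi_{-o}(\gamma).$$
This is what owner $o$ adds to the potential when it charges $a_o$ and its rivals keep their prices. The next lemma shows that these contributions, together with the utility that the seeds actually receive, account for the whole potential.

**Lemma 3.** *For all $a,\gamma\in\mathbb R_+^J$,*
$$\sum_oM_o(a;\gamma)+C(\gamma)\ \ge\ \Psi(a)-\sum_j(a_j-\gamma_j)^+\ell_j(\gamma).$$

*Proof.* Let $\mu$ minimize $F(\cdot,\gamma)$. The comparison (1), for profiles that avoid $o$, gives $\Psi_{-o}(\gamma)\le D(\mu)+\sum_{j\notin o}A_j(\mu_j+\gamma_j)$. By Lemma 1,
$$\sum_o\bigl(\Psi(\gamma)-\Psi_{-o}(\gamma)\bigr)\ge\sum_jA_j(\mu_j+\gamma_j)\ge\Psi(\gamma)-C(\gamma).\tag{3}$$

Let $c=a\wedge\gamma$, and lower the prices from $\gamma$ to $c$ one owner at a time. By submodularity, each step raises $\Psi$ by at most what it would if it came first. As $\Psi$ is nonincreasing,
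$$\sum_o\bigl(\Psi(c_o,\gamma_{-o})-\Psi(\gamma)\bigr)\ge\Psi(c)-\Psi(\gamma)\ge\Psi(a)-\Psi(\gamma).\tag{4}$$

Finally, submodularity applied to $(a_o,\gamma_{-o})$ and $\gamma$ gives
$$\Psi(a_o,\gamma_{-o})-\Psi(c_o,\gamma_{-o})\ge\Psi\bigl((a\vee\gamma)_o,\gamma_{-o}\bigr)-\Psi(\gamma)\ge-\sum_{j\in o}(a_j-\gamma_j)^+\ell_j(\gamma).\tag{5}$$
The last inequality comes from evaluating the profiles selected at $\gamma$ at the higher prices.

We conclude by summing (5) over $o$ and adding (3) and (4). ∎

Marginal contributions are in turn controlled by the revenues of deviations.

**Lemma 4.** *For $b\in\mathbb R_+^J$ and $0\le\delta\le1$,*
$$M_o(\delta b;\gamma)-M_o(b;\gamma)=\int_\delta^1R_o(rb_o,\gamma_{-o})\,\frac{dr}r.$$
*In particular, for a random $\gamma$, a fixed $b$ and a fixed $\delta>0$,*
$$\mathbb E\sum_oM_o(\delta b;\gamma)\le\Pi^*\ln\frac1\delta+\mathbb E\sum_oM_o(b;\gamma).\tag{6}$$

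*Proof.* The function $r\mapsto\Psi(rb_o,\gamma_{-o})$ is a maximum of finitely many affine functions. Outside finitely many points, its derivative is $-\sum_{j\in o}b_j\ell_j$ for every maximizer, that is, $-R_o(rb_o,\gamma_{-o})/r$. Integrating gives the identity. Taking expectations and summing over $o$ gives (6). ∎

## IV. Welfare in Access Settings

### A. Intuition

By Lemma 4, testing an owner on a range of prices costs the logarithm of the ratio between the ends of the range. A constant bound therefore needs a bounded ratio, although the values $v_j(t)$ may span any number of scales.

The game with zero fees provides the right scale $\sigma_j$ for each medium. Ignoring the prices below $\delta\sigma_j$ loses at most a fraction $2\delta$ of the seeds' utility at zero fees. The contribution of the prices above $\sigma_j$ may be very large, but it appears on both sides of Lemma 3 and cancels. Lastly, by Lemma 2, an owner can collect the value in excess of $\sigma_j$ whatever its rivals do.

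### B. A constant bound

**Theorem 5.** *Consider an access setting with any selection rule.*

1. *For any ownership and any random price vector,*
$$\mathrm{OPT}\le\Bigl(1+\tfrac53\ln5\Bigr)\Pi^*+\tfrac53\,\mathbb E\,C.$$
*Hence $\mathrm{OPT}\le3.7\ \mathbb E\,W$ at every coarse correlated equilibrium.*
2. *With separate owners, every correlated equilibrium satisfies*
$$\mathrm{OPT}\le\Bigl(1+\frac1{1-e^{-1}-e^{-2}}\Bigr)\mathbb E\,W\le3.02\ \mathbb E\,W.$$

*Proof.* Let $\sigma$ minimize $F(\cdot,0)$. Since $w_{kj}\in\{0,-\infty\}$, replacing each $\sigma_j$ with $\sigma_j^+$ leaves $D$ unchanged and does not increase $A_j$. We may thus assume $\sigma\ge0$.

Let $Q=D(\sigma)$ and $A=\sum_jA_j(\sigma_j)$, so that $\Psi(0)=Q+A$. By the definition of $D$, the loads of every profile satisfy
$$\sum_j\sigma_j\ell_j\le Q.\tag{7}$$
Evaluating a maximizer of $\operatorname{Pot}_0$ at the prices $\delta\sigma$ then gives
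$$\Psi(\delta\sigma)\ge(1-\delta)Q+A.\tag{8}$$

Next, take a maximizer at the prices $(\sigma_o,\gamma_{-o})$ and make the seeds of $o$ abstain. The potential drops by $\sum_{j\in o}\sum_{t\le\ell_j}(v_j(t)-\sigma_j)$, which is at most $\sum_{j\in o}A_j(\sigma_j)$. Therefore, for every $\gamma$,
$$\sum_oM_o(\sigma;\gamma)\le A.\tag{9}$$

We now compare $\mathrm{OPT}$ with $Q$. Let $y$ be the loads of an optimal profile. Put $d_j=(v_j(y_j)-\sigma_j)^+$ if $y_j>0$, and $d_j=0$ otherwise. Suppose that owner $o$ posts the prices $(1-\varepsilon)d_j$, with $0<\varepsilon<1$. By Lemma 2, each of its media with $d_j>0$ receives at least $y_j$ seeds, whatever the other prices are. Hence $\Pi^*\ge\sum_jy_jd_j$, and (7) yields
$$\mathrm{OPT}=\sum_jy_jv_j(y_j)\le Q+\Pi^*.\tag{10}$$
It remains to bound $Q$.

*First claim.* Apply Lemma 3 with $a=\delta\sigma$. By (7) and (8), its right side is at least $(1-2\delta)Q+A$. By (6) and (9), the expectation of its left side is at most $\Pi^*\ln(1/\delta)+A+\mathbb E\,C$. Thus
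$$(1-2\delta)Q\le\Pi^*\ln\frac1\delta+\mathbb E\,C.$$
We take $\delta=1/5$ and use (10). At a coarse correlated equilibrium $\Pi^*\le\Pi$, and $1+\frac53\ln5<3.7$.

*Second claim.* We now let the lower end of the range depend on the medium's own price:
$$a_j=\min(\gamma_j,\sigma_j/e).$$
Since $a\le\gamma$ and $a\le\sigma/e$, Lemma 3 together with (8) and (9) gives
$$\sum_j\bigl(M_j(a;\gamma)-M_j(\sigma;\gamma)\bigr)+C(\gamma)\ge(1-e^{-1})Q.\tag{11}$$
By Lemma 4, the $j$th term equals $\int_{a_j}^{\sigma_j}\ell_j(q,\gamma_{-j})\,dq$.

Fix $q>0$. The event $\{a_j<q\}$ depends only on $\gamma_j$, so medium $j$ may switch to $q$ on this event. As this is not profitable,
$$q\,\mathbb E\bigl[\ell_j(q,\gamma_{-j})\mathbf 1_{a_j<q}\bigr]\le\mathbb E\bigl[\gamma_j\ell_j(\gamma)\mathbf 1_{a_j<q}\bigr].$$
Dividing by $q$ and integrating over $(0,\sigma_j)$, we get
$$\mathbb E\bigl[M_j(a;\gamma)-M_j(\sigma;\gamma)\bigr]\le\mathbb E\Bigl[\ell_j(\gamma)\,\gamma_j\ln\frac{\sigma_j}{a_j}\Bigr],$$
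where the expression inside the last expectation is $0$ if $\gamma_j=0$ or $\sigma_j=0$.

The inequality $z\ln(b/z)\le b/e$, with $b=\sigma_j/e$, gives
$$\gamma_j\ln\frac{\sigma_j}{a_j}=\gamma_j+\gamma_j\Bigl(\ln\frac{\sigma_j}{e\gamma_j}\Bigr)^+\le\gamma_j+\frac{\sigma_j}{e^2}.$$
We sum over $j$ and use (7) and (11):
$$(1-e^{-1})Q\le\Pi+e^{-2}Q+\mathbb E\,C.$$
Hence $Q\le\mathbb E\,W/(1-e^{-1}-e^{-2})$. The claim follows from (10), since $\Pi^*\le\Pi\le\mathbb E\,W$. ∎

The first inequality of Theorem 5 does not assume an equilibrium, so it applies to any pricing process.

**Corollary 6.** *In an access setting, let $\gamma^1,\dots,\gamma^T$ be any sequence of price vectors. Suppose that no fixed prices would have raised the total revenue of owner $o$ by more than $\rho_o\ge0$. Then*
$$\frac1T\sum_{n=1}^TW(\gamma^n)\ge\frac{\mathrm{OPT}}{3.7}-\frac1T\sum_o\rho_o.$$

*Proof.* For the uniform distribution on the sequence, $\Pi^*\le\Pi+\frac1T\sum_o\rho_o$. We apply Theorem 5. ∎

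### C. Pure equilibria

**Theorem 7.** *In symmetric settings with separate owners, the price of anarchy of pure equilibria is exactly $2$. Two media suffice for the lower bound.*

We prove Theorem 7 in the Appendix. It shows that neither constant of Theorem 5 can be lowered below $2$.

### D. The role of the selection rule

When access is restricted, the seeds may have Nash equilibria that do not maximize the potential. Theorem 5 fails if such equilibria can be used to punish deviations.

**Proposition 8.** *Suppose that the seeds may answer each price vector with any pure Nash equilibrium. For every $K\ge2$, there is an access setting with separate owners and $v_j(\ell)=N_j/\ell$ that has a pure price equilibrium with $\mathrm{OPT}\ge\frac K2W$ and $W>0$.*

*Proof.* Each seed $k$ has a private medium with $N_k=1$, and all seeds have access to a common medium with $N=2$. The private media charge $2$ and the common medium charges $1$. Two seeds use the common medium and the others abstain. This is an equilibrium of the seeds, and the common medium earns $2$, the most it can.

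If private medium $k$ changes its price, let seed $k$ be alone in the common medium and let the others abstain. This is again an equilibrium of the seeds: seed $k$ has utility $1$, and a second seed would get $0$. The deviation therefore earns nothing. We have $W=2$ and $\mathrm{OPT}\ge K$. ∎

## V. Asymptotic Behavior with Heterogeneous Seeds

When the $w_{kj}$ are arbitrary, even a single uncongested medium can lose a factor $H_K$, because it charges all seeds the same price. Congestion, competition and random prices add nothing to this loss at first order.

**Theorem 9.** *Consider additive settings with $K\ge2$ seeds.*

1. *For any ownership, every coarse correlated equilibrium satisfies*
$$\mathrm{OPT}\le\Bigl(1+\frac1{\ln K}\Bigr)\ln\bigl(2K(1+\ln K)\bigr)\ \mathbb E\,W.$$
2. *With separate owners, the price of anarchy of pure equilibria is exactly $H_K$.*

*Hence the price of anarchy is $(1+o(1))\ln K$ for pure, mixed, correlated and coarse correlated equilibria.*

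*Proof.* Let $m=\max_{k,j}(w_{kj}+v_j(1))$. If $m\le0$ then $\mathrm{OPT}=0$, so we assume $m>0$. A profile with a single active seed shows that $m\le\mathrm{OPT}$. Since the $v_j$ are nonincreasing, $\Psi(0)\ge\mathrm{OPT}$.

Let $b=(m,\dots,m)$. At price $m$, no seed makes a positive contribution to the potential, so $M_o(b;\gamma)=0$.

For the first claim, apply Lemma 3 with $a=\delta b$. Its right side is at least $\Psi(0)-2\delta mK$. By (6),
$$(1-2\delta K)\,\mathrm{OPT}\le\Pi^*\ln\frac1\delta+\mathbb E\,C.$$
We take $1/\delta=2K(1+\ln K)$ and use $\Pi^*\le\Pi$ and $\ln(1/\delta)\ge1$.

For the second claim, let $\gamma$ be a pure equilibrium with revenues $\pi_j$. Outside finitely many $q$, all maximizers at $(q,\gamma_{-j})$ give $j$ the same load, as in the proof of Lemma 4. This load is an integer that is at most $\min(K,\pi_j/q)$. Hence
$$M_j(0;\gamma)=\int_0^m\ell_j(q,\gamma_{-j})\,dq\le\sum_{t=1}^K\frac{\pi_j}t=H_K\pi_j.$$
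Lemma 3 with $a=0$ gives $\mathrm{OPT}\le H_K\Pi+C\le H_KW$.

Conversely, take one medium with $v_1\equiv0$ and $w_{k1}=1/k$, and let indifferent seeds publish. No price earns more than $1$. The price $1$ is thus an equilibrium, with $W=1$ and $\mathrm{OPT}=H_K$. ∎

## VI. Conclusion

Suppose that the seeds differ only in the media they can access and settle on a maximizer of their potential. Price competition then keeps a constant fraction of the optimal welfare, whatever the shape of congestion and whether or not prices converge. With additive seed-specific values, the worst-case loss is a factor $\ln K$ to first order.

Two questions remain open. We have not determined the exact constant for mixed equilibria in access settings, which lies between $2$ and $3.02$ with separate owners. Our method also relies on the potential, so it does not cover general crowding games [17], in which the seeds differ in their sensitivity to congestion.

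## Appendix: Proof of Theorem 7

### A. Proof of the upper bound

Let $\gamma$ be a pure equilibrium with revenues $\pi_j$.

Suppose that some maximizer at $(q,\gamma_{-j})$ gives medium $j$ at least $t$ seeds. Then every maximizer does so at any lower price of $j$, as one sees by adding the two optimality inequalities. It follows that
$$qt\le\pi_j.\tag{12}$$
In particular, every profile in the support of the lottery selected at $\gamma$ pays $j$ at most $\pi_j$. As the average is $\pi_j$, each pays exactly $\pi_j$. Fix such a profile $s$, with loads $x$. It suffices to prove that $\mathrm{OPT}\le2\Pi+\sum_ku_k(s)$.

Call $v_j(t)-\gamma_j$ the *offer* of slot $(j,t)$, and say that the slot is *filled* if $t\le x_j$. Let $U$ be the positive part of the $K$th largest offer. Filled slots offer at least $U$, the others offer at most $U$, and $U=0$ if some seed abstains. Hence $\sum_ku_k(s)\ge KU$.

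For $z\ge0$, let $S_i(z)\le x_i$ be the number of slots of $i$ that offer more than $U+z$.

**Lemma 10.** *If $t\ge1$ is an integer and $t+\sum_{i\ne j}S_i(z)\le K$, then $\pi_j\ge t\,(v_j(t)-U-z)$.*

*Proof.* Let $q=v_j(t)-U-z$, which we may assume positive. Among the maximizers at $(q,\gamma_{-j})$, take one with the largest load on $j$. Suppose that this load is below $t$. Then either a seed abstains, or the last filled slot of another medium offers at most $U+z$. Moving the corresponding seed to $j$ does not decrease the potential, a contradiction. We conclude with (12). ∎

With $z=0$, Lemma 10 gives
$$\pi_j\ge t\,(v_j(t)-U)\qquad\text{for }1\le t\le x_j.\tag{13}$$
Taking $t=S_i(z)$ in (13), we obtain
$$(\gamma_i+z)\,S_i(z)\le\pi_i=\gamma_ix_i,\tag{14}$$
with strict inequality if $S_i(z)>0$.

Let $y$ be the optimal loads, and put $g_j=y_j(v_j(y_j)-U)$. Let $O=\{j: y_j\le x_j\}$ and
$$X=K-\sum_{j\notin O}x_j.$$
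Then $X\ge\sum_{j\notin O}(y_j-x_j)$ and $X\ge\sum_{i\in O}x_i$. There are three cases.

First, if $j\in O$, then (13) gives $g_j\le\pi_j$.

Second, if $x_j<y_j\le2x_j$, then (13) with $t=x_j$ gives $g_j\le2\pi_j$.

Third, let $y_j>2x_j$, so that $X>0$. Define
$$p=\frac1X\sum_{i\in O}\pi_i,\qquad z=p\,\frac{y_j-2x_j}{y_j}.$$
If $p>0$, then (14) and the concavity of $r\mapsto r/(r+z)$, which vanishes at $0$, give
$$\sum_{i\in O}S_i(z)\le\sum_{i\in O}\frac{x_i\gamma_i}{\gamma_i+z}\le\frac{Xp}{p+z}=\frac{Xy_j}{2(y_j-x_j)}.$$
If $p=0$, the strict form of (14) gives $S_i(0)=0$ for $i\in O$, so the final bound still holds. Using $S_i(z)\le x_i$ outside $O$, and then $X\ge y_j-x_j$, we get
$$K-\sum_{i\ne j}S_i(z)\ge x_j+X\,\frac{y_j-2x_j}{2(y_j-x_j)}\ge\frac{y_j}2.$$
The left side is an integer, so Lemma 10 applies with $t=\lceil y_j/2\rceil$. It yields
$$g_j\le2\pi_j+y_jz\le2\pi_j+p\,(y_j-x_j).$$

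Over all media of the third kind, the terms $p(y_j-x_j)$ add up to at most $\sum_{i\in O}\pi_i$. Summing the three cases gives $\sum_jg_j\le2\Pi$. Therefore
$$\mathrm{OPT}\le KU+\sum_jg_j\le\sum_ku_k(s)+2\Pi.\qquad∎$$

### B. A tight family of settings

Let $m\ge2$, $K=m+1$ and $J=2$, with
$$v_1(1)=m+6,\qquad v_1(\ell)=3\ \ (\ell\ge2),\qquad v_2(\ell)=m/\ell.$$
Take $\gamma_1=m+6$ and $\gamma_2=1$. The loads $(1,m)$ maximize the potential, and we let the rule select them. The revenues are $m+6$ and $m$, and every seed has utility $0$.

Medium 2 can never earn more than $m$. Medium 1 can never earn more than $m+6$ from a single seed.

Suppose that medium 1 deviates and receives $\ell_1\ge2$ seeds. Its price is then $3-u$ for some $u\in[0,3]$. Its seeds do not prefer medium 2, so $m/(\ell_2+1)-1\le u$. This gives
$$\ell_1\le K-\ell_2\le\frac{mu}{1+u}+2.$$
Since $(3-u)u\le1+u$, the revenue $(3-u)\ell_1$ is at most $m+6$.

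The prices thus form a pure equilibrium, with $W=2m+6$. The loads $(m,1)$ give welfare $4m$, so $\mathrm{OPT}/W\ge4m/(2m+6)$. This tends to $2$ as $m\to\infty$. ∎
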